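# Algorithmic Assistance When Any Statement Can Anchor: The Exact Price of Recommendation Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who is reluctant to overrule an algorithm wastes some of her own information. Asking for her view first need not help, since she may then anchor on what she has said. We study the design of human–algorithm dialogues in which any statement by either party can become a reference point. Anchoring may be arbitrarily strong, provided that faint hints have faint effects. We determine exactly how much of the value of the parties' pooled information can be guaranteed. If risk is monotone in their signals, the share is $(1+\ln 2)/2\approx 85\%$. For arbitrary signals and a base rate at the decision threshold, it is one half. In both cases, strict human–machine complementarity is achievable whenever it would be achievable without anchoring. Dialogues of any fixed length guarantee at most one half in the first case and nothing in the second. We also give conditions under which a two-step dialogue is minimax optimal: the human states her confidence, and the algorithm recommends only if it is more confident.

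## 1 Introduction

A doctor and a risk algorithm often know different things about the same patient. Combining their knowledge requires that one of them speak first, and whatever is said first may be hard to walk back. If the algorithm reports low risk, the doctor may hesitate to order a test. If the doctor first records that she sees no cause for concern, she may hesitate to reverse herself. In this article, we ask how much must be lost to such anchoring when the whole interaction is designed optimally.

We build on McLaughlin and Spiess (2022), whose decision-maker suffers an extra loss from mistakes that go against a recommendation. The recommendation may be implicit in a risk score. They show that withholding advice lets the team do at least as well as either member alone, but this guarantee can be met without any gain from collaboration. They name the sequencing of the interaction as a possible remedy outside their model, and they observe that the human's own plan might then become the reference point.

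We therefore let the two parties exchange any number of statements about their signals. After each statement, the record implies a risk. A record that leans toward one action may make it costly to take the other, no matter who caused the lean.

Our main result is that a suitable dialogue preserves a fixed share of the value of all available information, however strong the anchoring. The dialogue has two stages. First, each party narrows its signal down to two candidates, chosen so that the statement points in neither direction. Second, the parties enter a race. For example, the algorithm holds back an alert for a random time, while a doctor who sees nothing wrong closes the case at a random time. The algorithm's silence is good news and the doctor's hesitation is bad news. At the right speeds the two cancel, and the record stays neutral until the decision is made.

We then show that no dialogue has a better guarantee. The worst-case price of recommendation dependence is $(1-\ln 2)/2\approx 15\%$ of the value of information when risk is monotone. It is one half for arbitrary signals when the two actions are equally attractive ex ante. Gradual communication is essential: in the worst case, no workflow with a fixed number of steps improves on the better party acting alone. This covers both "algorithm first" and "human first."

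Finally, we consider decision-makers who anchor on even the faintest lean. For conditionally independent signals and equally attractive actions, we solve for the minimax dialogue distribution by distribution. It has two statements and requires no data about the human.

We contribute to the literature on the design of algorithmic advice, which has largely studied a single message from machine to human (McLaughlin and Spiess, 2022, 2024; Xu, 2024; Agarwal, Moehring, and Wolitzky, 2025). Donahue, Gollapudi, and Kollias (2023) and Peng, Garg, and Kleinberg (2024) prove limits to complementarity in other models. Collina et al. (2024) study multi-round protocols without reference effects. Experiments show that the order of human and algorithmic input matters (Buçinca, Malaya, and Gajos, 2021; Fogliato et al., 2022). We know of no earlier sharp guarantee over all dialogues under anchoring.

The closest model of constrained dialogue is that of Antic, Chakraborty, and Harbaugh (2025). Their two players reach their ideal decision while denying an observer grounds to object. Here the ideal decision is generally out of reach, and we quantify the loss. Our impossibility proof uses the bi-martingale method of Aumann and Hart (1986), which Paes Leme et al. (2023) apply to the design of conversations. The race resembles the continuous-time protocols for Boolean functions of Ma and Ishwar (2013) and Braverman et al. (2013), which minimize revealed information. The first stage uses the classical decomposition of a mean-zero distribution into two-point distributions (see Birnbaum, 1961; Pinelis, 2009).

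Section 2 sets up the model. Section 3 derives the guarantees, and Section 4 shows that they are sharp. Section 5 considers confidence reports, and Section 6 concludes. Proofs are in the appendix.

## 2 A Model of Recommendation Dependence in Dialogue

A principal designs an algorithm to assist an agent, who takes an action $A\in\{\text{safe},\text{risky}\}$ on a case with outcome $Y\in\{\text{good},\text{bad}\}$. The principal's loss $\ell(Y,A)$ is $c_I>0$ for the safe action in a good case, $c_{II}>0$ for the risky action in a bad case, and zero otherwise. We normalize $c_I+c_{II}=1$. The safe action is then best when the probability of a bad outcome exceeds $p^*=c_I$.

The algorithm observes $X_m$ and the agent observes $X_h$. The distribution $\mathrm P$ of $(Y,X_m,X_h)$ is known. Signals and statements take values in standard Borel spaces. We write
$$p=\mathrm P(Y=\text{bad}\mid X_m,X_h),\qquad \pi=\mathrm P(Y=\text{bad})$$
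for the risk and the base rate. The interaction proceeds as follows.

1. The principal commits to a *dialogue*. It specifies a length $T$, who speaks after each record of earlier statements, and the algorithm's rule for making statements. The principal also suggests a strategy to the agent.
2. The agent chooses a strategy, and the case is drawn.
3. Statements $R_1,\dots,R_T$ are made. Each is a possibly random function of the speaker's signal and the record.
4. The agent takes the action $A$.

Any input from the agent to the algorithm counts as a statement. The *implied risk* after $n$ statements is
$$\widehat Y_n=\mathrm P(Y=\text{bad}\mid R_1,\dots,R_n).$$
It is *neutral* if it lies between $p^\downarrow=\min\{\pi,p^*\}$ and $p^\uparrow=\max\{\pi,p^*\}$. A higher value leans toward the safe action and a lower value toward the risky one. The largest leans against the two actions are
$$\Lambda(\text{risky})=\max_n(\widehat Y_n-p^\uparrow)_+,\qquad \Lambda(\text{safe})=\max_n(p^\downarrow-\widehat Y_n)_+ .$$
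The agent's loss is
$$\ell^*=\ell(Y,A)+D,\qquad 0\le D\le \delta(\Lambda(A))\,\mathbf 1(\ell(Y,A)>0).\tag{1}$$
Here $D$ is any function of the outcome, the action, and the path of implied risks. The bound $\delta$ is finite and nondecreasing with $\delta(0)=0$. We call the agent *continuous* if $\delta(z)\to0$ as $z\downarrow0$.

This specification allows anchoring on the first lean, the last, the strongest, or any mixture of them. One special case is the *first-impression agent* with tolerance $\eta\ge0$ and strength $\Delta$. Her reference action is the direction of the first lean that exceeds $\eta$, and she pays $\Delta$ for a mistake against it. She is continuous if $\eta>0$.

With one statement by the algorithm, (1) covers the implicit recommendations in Section 7 of McLaughlin and Spiess (2022), after a rescaling of losses that leaves choices unchanged. The correspondence requires $\pi$ and $p^*$ to be recommendation-neutral, which are the two hypotheses of their complementarity result for risk scores. Their monotonicity assumption then makes every value in between neutral as well.

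The agent evaluates strategies by $\mathrm E[\ell^*]$, with implied risks computed from the strategy she actually uses. She thus anticipates how her reporting rule shapes her reference point, as in the choice-acclimating equilibrium of Kőszegi and Rabin (2007). A *response* is any strategy that she weakly prefers to the suggested one and whose final action is optimal given her signal and the record. Responses always exist, and every optimal strategy is a response. All results hold for every response. The impossibility results use only the optimality of the final action, so they apply even if the principal can dictate the agent's statements.

Let $L_\emptyset,L_m,L_h,L^*$ be the smallest expected losses attainable with no signal, with $X_m$, with $X_h$, and with both. We define
$$V=L_\emptyset-L^*,\qquad K=\min\{L_m,L_h\}-L^* .$$
Here $V$ is the value of the pooled information, and $K$ is the potential for complementarity. We use two conditions, either of which will suffice:

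- The problem is *monotone* if $p=\phi(\phi_m(X_m),\phi_h(X_h))$ for real-valued indices $\phi_m,\phi_h$ and a function $\phi$ that is nondecreasing in both arguments.
- The problem is *balanced* if $\pi=p^*$.

Monotonicity places no restriction on the correlation between the signals. It holds, for example, whenever they are independent given $Y$.

## 3 Guarantees from Strategic Sequencing

We begin with an example that shows the difficulty and its remedy.

**Example 1 (Separate warning signs).** The two errors are equally costly. With probability $1/6$ only the algorithm sees a warning sign, and with probability $1/6$ only the doctor does. In both cases the risk is $0.9$. Otherwise neither sees one, and the risk is $0.3$. The error rate is $50\%$ without information, $36.7\%$ with one signal, and $23.3\%$ with both.

Whoever first reports seeing nothing moves the implied risk to $0.42$. A doctor who is strongly anchored by this report ignores a later warning, so the error rate stays at $36.7\%$ in either order.

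Now let the algorithm delay its alert, so that it is still outstanding with probability $x$, where $x$ falls from one to zero over time. A doctor who sees a warning waits. A doctor who sees none closes the case at a random time, and she is still waiting with probability $y$. While nobody has spoken, the implied risk equals $1/2$ exactly when $1+xy=2y$. We therefore set $y=1/(2-x)$. An alert is then missed with probability $\int x\,dy=1-\ln2$. The doctor never reverses a lean, and the error rate is $27.4\%$.

Our main result shows that the share of $V$ lost in this example is the most that any monotone problem needs to lose.

**Proposition 1 (Guaranteed value of dialogue).** *Assume that the problem is monotone or balanced. Then there is a number $\rho\ge0$, depending only on $\mathrm P$ and the error costs, with the following property. For every $\eta\in(0,1)$, some dialogue of length $2\lceil\eta^{-1}\ln(1/\eta)\rceil+4$ achieves*
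$$\mathrm E[\ell(Y,A)]\le L^*+\rho+\eta+\delta(\eta)$$
*simultaneously for all agents satisfying (1). Moreover:*

*(a) If the problem is monotone, then $\rho\le\frac{1-\ln2}{2}V$.*

*(b) If it is balanced, then $\rho\le V/2$.*

*(c) If it is both, then $\rho\le K/2$.*

*(d) If $K>0$, then $\rho<K$.*

For a continuous agent, the term $\eta+\delta(\eta)$ can be made arbitrarily small. The principal needs only a bound $\delta$ and does not need to know how the agent anchors. By part (d), whenever pooling information would strictly improve on both parties, some dialogue strictly improves on both. Under either condition, continuous recommendation dependence thus limits the size of complementarity but never removes it.

The proof reduces every problem to one in which each party has only two possible signals. Keeping the implied risk at the base rate is a single linear constraint. A party can meet it while disclosing its signal along with just one decoy. Once both have done so, they face a two-by-two problem, to which we apply a race. Even without the race, this reduction gives a guarantee.

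**Remark 1 (Four statements).** *In a monotone problem, some dialogue of length four achieves $\mathrm E[\ell(Y,A)]\le L^*+V/2$ for all agents satisfying (1), continuous or not.*

## 4 Limits of Sequencing

Having constructed one dialogue, we now show that no other improves on its guarantees. A single family of distributions settles all three constants.

**Proposition 2 (Limits for all dialogues).** *For every $t>0$ there are a constant $\gamma>0$ and a balanced problem with independent binary signals, monotone if $t>1$, in which*
$$V=\gamma\max\{2,1+t\},\qquad L_\emptyset-L_m=L_\emptyset-L_h=\gamma t .$$
*The following holds for first-impression agents whose strength exceeds a threshold that depends only on $t$.*

*(a) For every $\varepsilon>0$ there is a tolerance $\eta>0$ at which every dialogue, of any length, has*
$$L_\emptyset-\mathrm E[\ell(Y,A)]\le\gamma\left(1+t^2\ln(1+1/t)\right)+\varepsilon .$$

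*(b) There is a constant $B_t$ such that, at every tolerance $\eta>0$, every dialogue of length $T\ge1$ has*
$$L_\emptyset-\mathrm E[\ell(Y,A)]\le\gamma t+B_t\,T\eta .$$

Letting $t\downarrow1$, $t\downarrow0$, and $t\to\infty$ in part (a) shows that parts (a), (b), and (c) of Proposition 1 are sharp, respectively. By part (b), improving on the better party by a fixed amount takes on the order of $1/\eta$ statements. The length in Proposition 1 is thus optimal up to a logarithmic factor.

The two conditions cannot both be dropped.

**Proposition 3 (No guarantee without structure).** *There are a problem with $V>0$ and a continuous agent for whom every dialogue has $\mathrm E[\ell(Y,A)]\ge L_\emptyset$.*

Table 1 collects these results.

| Class of problems | Any fixed length $T\ge4$ | Unrestricted length |
|---|---|---|
| Monotone | $1/2$ | $(1+\ln2)/2$ |
| Balanced | $0$ | $1/2$ |
| All | $0$ | $0$ |

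*Table 1: The guaranteed share $(L_\emptyset-\mathrm E[\ell(Y,A)])/V$. Each entry is the exact infimum, over problems with $V>0$ and continuous agents, of the supremum over dialogues.*

## 5 Practical Implementation with Confidence Reports

The race relies on the agent tolerating small leans, and it uses the joint distribution of the signals. We now give a design that needs neither. It applies to balanced problems whose signals are independent given $Y$.

We first define a measure of confidence that reveals no direction. For a party with signal $X$, let $g=\mathrm P(Y=\text{bad}\mid X)-\pi$ and $G=\mathrm E[g_+]=\mathrm E[g_-]$. Order the signals with $g>0$ by $|g|$, breaking ties at random. The *rank* $Z\in[0,G]$ of such a signal is the contribution of all weaker ones to $\mathrm E[g_+]$. Rank the signals with $g<0$ in the same way. If $g^+(z)$ and $g^-(z)$ are the values of $|g|$ at rank $z$ on the two sides, then
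$$\mathrm P(Z\in dz,\ \pm g>0)=dz/g^\pm(z).$$
The party's *confidence* is
$$C=\left(\frac1{g^+(Z)}+\frac1{g^-(Z)}\right)^{-1},$$
with $C=0$ if $g=0$. It satisfies $\mathrm E[g\mid C]=0$ and $\mathrm E[g_+\mid C]=C$. So $C$ reports the expected gain from letting this party decide, while being independent of the outcome. This matching of ranks is the disintegration studied by Pinelis (2009).

In the *confidence-first dialogue*, the agent states $C_h$. The algorithm recommends its own best action if $C_m>C_h$. Otherwise it withholds advice, and the agent follows her own signal.

**Proposition 4 (Minimax optimality of confidence first).** *Assume that the problem is balanced, that the signals are independent given $Y$, and that $0<p<1$ almost surely. For all agents satisfying (1), the confidence-first dialogue achieves*
$$\mathrm E[\ell(Y,A)]\le L_\emptyset-\mathrm E[\max\{C_m,C_h\}].$$
*For every $\varepsilon>0$, there is a first-impression agent with tolerance zero for whom no dialogue of any length improves on this bound by more than $\varepsilon$.*

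Each party computes its confidence from the distribution of its own risk assessments. The same algorithm is therefore minimax optimal for every conditionally independent human signal. Letting the more confident party decide is a familiar rule in the psychology of joint decisions (Koriat, 2012). Proposition 4 shows when no further interaction can improve on it, and how confidence should be measured.

In the standard signal-detection model, a report of this kind removes the cost of anchoring entirely, even without balance.

**Remark 2 (Gaussian signals).** *Assume that, given $Y$, the signals are independent and Gaussian, with variances that do not depend on $Y$. Then for every base rate and all error costs, a dialogue of length two achieves $L^*$ for all agents satisfying (1).*

## 6 Conclusion

When either party's statements can anchor the decision, choosing who goes first may achieve nothing. A dialogue that postpones any indication of direction does much better. It secures $(1+\ln2)/2$ of the value of information in monotone problems and one half in balanced ones, and neither share can be raised.

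Three limitations remain. First, Proposition 1 is sharp in the worst case but does not identify the best dialogue for every distribution. Second, its construction uses knowledge of the joint distribution. Third, the agent chooses her reporting rule before she sees the case. We do not claim that the suggested reports form an equilibrium when she chooses them case by case, although the impossibility results apply there too.

## A Proofs

Exchanging labels if necessary, we assume $\pi\le p^*$. Given both signals, the expected loss of the risky action exceeds that of the safe action by $p-p^*$. Statements and actions are independent of $Y$ given the signals, so
$$L_\emptyset-\mathrm E[\ell(Y,A)]=\mathrm E[(p-p^*)\mathbf 1(A=\text{safe})].\tag{2}$$
In particular, $V=\mathrm E[(p-p^*)_+]$. The *regret* $\mathrm E[\ell(Y,A)]-L^*$ is the integral of $|p-p^*|$ over the cases in which $A$ is not first best.

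A *call* is a statement that names an action and ends the exchange, in the sense that all later statements are empty. The suggested strategy follows every call. A call for the safe action does not lean against that action if its implied risk is at least $\pi$. The same holds for a call for the risky action if its implied risk is at most $p^*$.

### A.1 Three lemmas

**Lemma 1 (Pairing).** *At any record, either party can make a statement that narrows its signal to at most two values and leaves the implied risk unchanged.*

*Proof.* Condition on the record. Let $\nu$ be the law of the party's signal $X$, and let $g(x)$ be the risk given $X=x$ minus the implied risk. Then $\int g_+\,d\nu=\int g_-\,d\nu=:G$.

If $g(X)=0$, the party reveals $X$. If $g(X)>0$, it draws a decoy from $g_-\,d\nu/G$, and if $g(X)<0$, from $g_+\,d\nu/G$. It then states the pair $(x_+,x_-)$, ordered by the sign of $g$. With respect to $\nu\otimes\nu$, the pair has density $|g(x_-)|/G$ on the event $X=x_+$, and density $g(x_+)/G$ on the event $X=x_-$. Hence $g(X)$ has mean zero given the pair. ∎

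Once both parties have made such a statement, they face a two-by-two *block*. One party knows the row and the other knows the column. If a party has only one candidate, we add a copy of probability zero. Write $w_{ij}$ for the conditional probabilities of the cells. Their risks $p_{ij}$ are the values of the original function $p$.

**Lemma 2 (Race).** *Suppose that a block has a neutral implied risk $q$ and that*
$$\big(w_{ij}(p_{ij}-q)\big)_{ij}=\pm\begin{pmatrix}a&-c\\-d&b\end{pmatrix},\qquad c,\ d,\ r:=a-c,\ s:=a-d>0.\tag{3}$$
*Let the corner action be safe if the sign is $+$ and risky otherwise. Put*
$$\theta=\int_0^1\frac{rz}{s+d\,z}\,\mathrm dz .$$
*Then $\theta<1$. For every $\eta\in(0,1)$, there is a continuation with at most $2\lceil\eta^{-1}\ln(1/\eta)\rceil+1$ statements such that:*

1. *No statement leans against the final action by more than $\eta$.*
2. *It ends in a call with probability at least $1-\eta$.*
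3. *In cell $(1,1)$ only the corner action is called. In cells $(1,2)$ and $(2,2)$ it is never called. In cell $(2,1)$ it is called with probability at most $\theta$.*

*Proof.* The entries of (3) sum to zero. Define $y(x)=(c-bx)/(a-dx)$ on $[0,1]$. Then $y(0)=c/a$, $y(1)=1$, and
$$y'(x)=\frac{rs}{(a-dx)^2}>0,\qquad 1-y(x)=\frac{r(1-x)}{s+d(1-x)} .$$
Thus $\theta=\int_0^1(1-y)\,\mathrm dx=\int_0^1xy'(x)\,\mathrm dx<1$.

If row 2 is multiplied by $x$ and column 1 by $y(x)$, the entries of (3) still sum to zero. Let $S(x)$ be the total of the $w_{ij}$ after this multiplication. The function $S$ is positive, continuous, and nondecreasing, with $S(1)=1$. Set $x_0=1$, and let $x_{n+1}$ be the smallest $x\ge0$ with $S(x)\ge(1-\eta)S(x_n)$. Write $y_n=y(x_n)$.

In step $n$, a row player holding row 2 calls the non-corner action with probability $1-x_{n+1}/x_n$. If there is no call, a column player holding column 1 calls the corner action with probability $1-y_{n+1}/y_n$. In all other cases the players pass.

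If $x_n$ reaches zero without a call, the row must be 1. The column player then calls the corner action in column 1 and the other action in column 2. If $x_n$ is still positive after $N=\lceil\eta^{-1}\ln(1/\eta)\rceil$ steps, the exchange stops and the agent takes any action. This happens with probability $(1-\eta)^N\le\eta$, which proves claim 2.

After a complete step without a call, the implied risk is $q$. From there the row player passes with probability at least $1-\eta$, so its pass moves the implied risk by at most $\eta$.

Now consider the calls, taking the sign $+$; the other sign is symmetric. Before a row call, row 1 has sum $ay_n-c\ge0$, so row 2 has a nonpositive sum. A row call therefore has implied risk at most $q$. A column call has implied risk above $q$, since $a-dx_{n+1}>0$. The final call also lies on the side of $q$ that matches its action. This proves claim 1.

In cell $(2,1)$, the column player calls first with probability at most $\sum_nx_{n+1}(y_n-y_{n+1})\le\theta$. The rest of claim 3 holds by construction. ∎

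**Lemma 3 (The better of two races).** *Let $\kappa=(1-\ln2)/2$. For $c,d>0$ and $e\ge0$, put*
$$\theta_d=\int_0^1\frac{(d+e)z}{c+e+d\,z}\,\mathrm dz,\qquad\theta_c=\int_0^1\frac{(c+e)z}{d+e+c\,z}\,\mathrm dz .$$
*If $\omega_c,\omega_d>0$ and $\omega_e\ge\max\{\omega_c,\omega_d\}$, then*
$$\min\{\omega_cc\,\theta_c,\ \omega_dd\,\theta_d\}\le\kappa\,(\omega_cc+\omega_dd+\omega_ee).$$

*Proof.* Let $J(u)=\int_0^1z/(1+uz)\,\mathrm dz$ and $H=1/J$. Then $H$ is increasing, $H(0)=2$, and $h:=H(1)=1/(1-\ln2)<4$. The Cauchy–Schwarz inequality gives $2(J')^2\le JJ''$, so $H$ is concave.

Next,
$$J(\exp v)=\int_{-\infty}^0\frac{\exp(2\zeta)}{1+\exp(v+\zeta)}\,\mathrm d\zeta$$
has a jointly log-concave integrand. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $H(u)H(1/u)\ge h^2$. It follows that $uH(1/u)+H(u)/u\ge2h$.

By symmetry, assume $d\le c$. Put $u=(c+e)/(d+e)\ge1$ and $\sigma=d/(d+e)\in(0,1]$. Then
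$$1/\theta_d=uH(\sigma/u),\qquad 1/\theta_c=H\big(c/(d+e)\big)/u\ge H(\sigma u)/u .$$
Concavity gives $H(\sigma v)\ge\sigma H(v)+2(1-\sigma)$ for all $v\ge0$, as well as $uH(\sigma/u)\ge\sigma h$. Since $e/d=(1-\sigma)/\sigma$,
$$\frac1{\theta_c}+\frac1{\theta_d}+\frac{e}{d\,\theta_d}\ \ge\ 2h\sigma+4(1-\sigma)+h(1-\sigma)\ \ge\ 2h=\frac1\kappa .$$
Multiply by the minimum in the statement. The three terms on the left are then at most $\omega_cc$, $\omega_dd$, and $\omega_de\le\omega_ee$. ∎

### A.2 Guarantees

*Proof of Proposition 1.* Suppose that the suggested strategy yields $\Lambda(A)\le\eta$ and regret at most $\rho+\eta$. The agent's expected loss from it is then at most $L^*+\rho+\eta+\delta(\eta)$. Any response is at least as good for her, and $\ell\le\ell^*$, so the same bound holds for the principal. It remains to construct such a dialogue and strategy. Off the suggested path, the algorithm may behave arbitrarily.

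Apply Lemma 1 to each party in turn. This yields a random block $\mathcal B$ with implied risk $\pi$. Put
$$M_{ij}=w_{ij}(p_{ij}-p^*),\qquad V_{\mathcal B}=\sum_{ij}(M_{ij})_+ .$$
Let $K_{\mathcal B}$ be the least conditional regret of a rule that uses only the row or only the column. Then $\mathrm E[V_{\mathcal B}]=V$ and $\mathrm E[K_{\mathcal B}]\le K$. For each block we give a continuation with conditional regret at most $\rho_{\mathcal B}+\eta$, and we set $\rho=\mathrm E[\rho_{\mathcal B}]$. The term $\eta$ covers races that end without a call.

If no row of $M$ contains entries of strictly opposite signs, the row player calls the first-best action, and $\rho_{\mathcal B}=0$. The same applies to columns. Call all other blocks *hard*. A hard block has a *corner*: a nonzero entry whose row and column neighbors both have the strictly opposite sign. We label the corner $(1,1)$.

**Case 1: the problem is balanced.** The matrix $M$ has the form displayed in (3), with $a,c,d>0$ and $a+b=c+d$. Transposing if necessary, assume $d\le c$.

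Suppose first that $b=-e\le0$. Then $r=d+e\le c+e=s$, and $V_{\mathcal B}=a=c+d+e$, and $K_{\mathcal B}=d$. Run the race or its transpose, whichever is better. By Lemma 3 with unit weights, and since $\theta_d\le r/(2s)\le1/2$,
$$\rho_{\mathcal B}=\min\{d\,\theta_d,\ c\,\theta_c\}\le\min\{\kappa V_{\mathcal B},\ K_{\mathcal B}/2\}.\tag{4}$$

Suppose next that $b>0$, a sign pattern that monotonicity rules out. Every entry is now a corner, so we relabel to make $a$ the largest in absolute value, again with $d\le c$. Then $0\le r\le s$, and $V_{\mathcal B}=c+d$, and $K_{\mathcal B}=b+d$.

If $r=0$, both rows have risk $p^*$. The row player reveals its row, the column player calls the first-best action, and $\rho_{\mathcal B}=0$. If $r>0$, run the race. Since $d\,\theta\le r=d-b$,
$$\rho_{\mathcal B}=b+d\,\theta\le d .$$
In both cases, $\rho_{\mathcal B}\le V_{\mathcal B}/2$ and $\rho_{\mathcal B}<K_{\mathcal B}$.

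**Case 2: the problem is monotone, $\pi<p^*$, and the corner is negative.** Monotonicity gives $p_{22}\ge p_{12},p_{21}>p^*$. Let $c,d,e$ be the values of $w_{ij}(p_{ij}-\pi)$ in cells $(1,2),(2,1),(2,2)$. Then (3) holds with $q=\pi$, the sign $-$, $a=c+d+e$, and $b=-e$.

The corresponding entries of $M$ are $\omega_cc,\ \omega_dd,\ \omega_ee$, where each weight is $(p_{ij}-p^*)/(p_{ij}-\pi)$. This ratio increases in $p_{ij}$, so $\omega_e\ge\max\{\omega_c,\omega_d\}$. By Lemmas 2 and 3, the better of the two races has
$$\rho_{\mathcal B}=\min\{\omega_cc\,\theta_c,\ \omega_dd\,\theta_d\}\le\kappa V_{\mathcal B}.$$
The entries of $M$ have a negative sum, so $K_{\mathcal B}=\min\{\omega_cc,\omega_dd\}>\rho_{\mathcal B}$.

**Case 3: the problem is monotone, $\pi<p^*$, and the corner is positive.** Now $p_{22}\le p_{12},p_{21}<p^*$, and
$$M=\begin{pmatrix}a&-c\\-d&-e\end{pmatrix},\qquad a<c+d+e,\qquad V_{\mathcal B}=a,\qquad K_{\mathcal B}=\min\{a,c,d\}.$$
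Either row 2 or column 2 has risk at most $\pi$. Indeed, if $p_{12}\le\pi$, this is true of column 2. If $p_{12}>\pi$, then row 1 has risk above $\pi$, so it is true of row 2. Transposing if necessary, assume it is row 2.

Put $x=(a-c)_+/(d+e)<1$. A row player holding row 2 calls the risky action with probability $1-x$. This call is first best.

If $x=0$, a pass reveals row 1, whose risk lies in $[\pi,p^*]$. The column player then calls the first-best action, and $\rho_{\mathcal B}=0$.

If $x>0$, a pass multiplies the second row of $M$ by $x$ and brings the implied risk to exactly $p^*$. The argument for (4) applies to the remaining block, with $q=p^*$. Weighting by the probability of the pass gives $\rho_{\mathcal B}\le\kappa a$. Since $c<a$, it also gives $\rho_{\mathcal B}\le\min\{c,xd\}/2\le K_{\mathcal B}/2$.

Taking expectations proves (a), (b), and (c). Every hard block has $\rho_{\mathcal B}<K_{\mathcal B}$. So either hard blocks have positive probability and $\rho<K$, or else $\rho=0$. This proves (d).

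No statement leans against the final action by more than $\eta$. The dialogue uses two pairing statements, at most one further statement in Case 3, and one race, which gives the stated length. ∎

*Proof of Remark 1.* In the construction above, replace each race by a single statement, in which the better party calls its own conditionally optimal action. Such a call lies on the side of $p^*$ that matches its action, so $\Lambda(A)=0$. The regret in the three cases is $d$, $\min\{\omega_cc,\omega_dd\}$, and $\min\{c,xd\}$. Each is at most $V_{\mathcal B}/2$. ∎

### A.3 Limits

For a first-impression agent, count the final action as statement $T+1$. Let $\tau$ be the first $n\le T$ at which the lean exceeds $\eta$, with $\tau=T+1$ if there is none.

The agent overrules a reference action only if her posterior probability that it is correct is at most $1/(1+\Delta)$. If $p$ is bounded away from zero and one, she therefore never overrules once $\Delta$ is large. In that case $A$ is determined by the record at time $\tau$.

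*Proof of Proposition 2.*

**Step 1: the distributions.** Let $p^*=1/2$ and $k=t/2$. Each signal takes the values $k+1$ and $k-1$. We choose cell probabilities $w$ and risks $p$ such that
$$w\cdot(p-\tfrac12)=\gamma\,(x_mx_h-k^2),\qquad\text{that is,}\qquad M=\gamma\begin{pmatrix}1+t&-1\\-1&1-t\end{pmatrix}.$$
For $t\le1$, take independent uniform signals and $\gamma=1/32$.

For $t>1$, let each signal be low independently with probability $\nu=(1-1/t)/2$. Set $p=1/2+u(X_m)+u(X_h)$, where $u=\nu/4$ at the high value and $u=-(1-\nu)/4$ at the low value. This problem is monotone, and it has the required matrix with $\gamma=\nu(1-\nu)(1-2\nu)/4$.

In both cases, all $w_{ij}>0$ and $0<p_{ij}<1$. Balance and the stated benchmarks can be read off $M$. Take $\Delta$ large enough that the agent never overrules.

**Step 2: a bi-martingale.** Fix a dialogue and a response. Let $\mathrm Q$ be the law obtained by running the same strategies on independent uniform signals. It is equivalent to the true law of signals and statements, which has density $4w$ with respect to $\mathrm Q$.

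Each statement depends on only one signal, so the signals remain independent under $\mathrm Q$ given the record. Their conditional means $\alpha_n,\beta_n\in I:=[k-1,k+1]$ are $\mathrm Q$-martingales that start at $k$. Only the speaker's coordinate moves. With $m(\alpha,\beta)=\alpha\beta-k^2$, equation (2) gives
$$L_\emptyset-\mathrm E[\ell(Y,A)]\le4\gamma\,\mathrm E_{\mathrm Q}[m(\alpha_\tau,\beta_\tau)_+].\tag{5}$$

By Bayes' rule, $|\widehat Y_n-1/2|\ge\gamma|m(\alpha_n,\beta_n)|$. Let $\eta'=\eta/\gamma$, and assume $\eta'\le k^2/2$. Before $\tau$ we have $|m|\le\eta'$ and hence $\alpha\beta\ge k^2/2$. Since only one coordinate moves at a time, both stay positive. So before $\tau$ the state lies in
$$\mathcal Z=\{(\alpha,\beta)\in I^2:\ \alpha,\beta\ge\beta_0,\ |m|\le\eta'\},\qquad\beta_0=\frac{k^2}{2(k+1)} .$$

**Step 3: proof of (b).** A move within $\mathcal Z$ has size at most $2\eta'/\beta_0$. At time $\tau$, the coordinate that did not just move is therefore within $\epsilon=2T\eta'/\beta_0$ of $k$. Say that this coordinate is $\beta$.

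We have $m=k(\alpha-k)+\alpha(\beta-k)$, and $(\alpha-k)_+\le(1+\alpha-k)/2$ on $I$. Hence
$$m_+\le\tfrac k2(1+\alpha+\beta-2k)+(1+\tfrac32k)\,\epsilon .$$
The right side is symmetric in the two coordinates, and its expectation is $k/2+(1+3k/2)\epsilon$. Together with (5), this proves (b) for $\eta'\le k^2/2$. Enlarging $B_t$ covers all larger $\eta$.

**Step 4: a value function on the neutral curve.** Let $\Gamma$ be the curve $\beta=k^2/\alpha$ for $\alpha\in[k^2/(k+1),k+1]$. Put
$$m^+(v)=(k+1)v-k^2,\qquad m^-(v)=k^2-(k-1)v .$$
When one coordinate equals $v$, the values of $m$ at the two endpoints of the other coordinate are $m^+(v)$ and $-m^-(v)$. For coordinates of points of $\Gamma$, we have $m^+\ge0$ and $m^->0$.

We construct functions $\varphi,\lambda,\mu$ of $\alpha$ such that, along $\Gamma$,
$$\varphi'=(\lambda-\mu)\beta\quad\text{for }\alpha\ne k,\tag{6}$$
$$\begin{aligned}\varphi+\lambda m^+(\beta)&\ge m^+(\beta),&\qquad\varphi-\lambda m^-(\beta)&\ge0,\\ \varphi+\mu m^+(\alpha)&\ge m^+(\alpha),&\qquad\varphi-\mu m^-(\alpha)&\ge0.\end{aligned}\tag{7}$$

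For $\alpha\ge k$, let $F=(\alpha-k+1)m^+(\alpha)/\alpha$, and define
$$\varphi=F\left[\frac14+k^2\ln\frac{(2k+1)(\alpha-k+1)}{2m^+(\alpha)}\right],\qquad\lambda=\frac{\varphi}{m^-(\beta)},\qquad\mu=1-\frac{\varphi}{m^+(\alpha)} .$$
Direct differentiation gives $F'/F=\beta/m^-(\beta)+\beta/m^+(\alpha)$, and the bracket has derivative $-\beta/F$. This proves (6).

The second and third inequalities in (7) are equalities. Since $m^+(v)+m^-(v)=2v$, the first and fourth say that $\varphi\ge r$ and $\varphi\ge s$, where
$$r=\frac{m^+(\beta)m^-(\beta)}{2\beta},\qquad s=\frac{m^+(\alpha)m^-(\alpha)}{2\alpha}.$$
To verify them, introduce the cell masses at the state $(\alpha,\beta)$:
$$a=\frac{(2k+1)(\alpha-k+1)(\beta-k+1)}4,\quad c=\frac{(\alpha-k+1)(k+1-\beta)}4,\quad d=\frac{(k+1-\alpha)(\beta-k+1)}4 .$$
Using $\alpha\beta=k^2$, one checks that
$$r=a-c,\quad s=a-d,\quad rs=k^2Fd,\quad c-d=\tfrac{\alpha-\beta}2\ge0,\quad\varphi=c+k^2F\ln(a/s).$$
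Since $\ln(a/s)\ge d/a$, we get $\varphi\ge c+rs/a$. This lower bound exceeds $s$ by $cd/a\ge0$, and it exceeds $r$ by $c-rd/a\ge0$. So (7) holds.

For $\alpha<k$, set $(\varphi,\lambda,\mu)(\alpha)=(\varphi,\mu,\lambda)(k^2/\alpha)$. This reflection preserves (6) and (7). The function $\varphi$ is continuous, and $\lambda,\mu$ are bounded and continuous except at $k$. Moreover,
$$4\varphi(k)=1+t^2\ln(1+1/t).$$

**Step 5: smoothing.** Fix $\epsilon>0$. Extend $\lambda$ and $\mu$ by constants, and convolve both with the same smooth probability kernel of small width. Call the results $\tilde\lambda,\tilde\mu$, and put
$$\tilde\varphi(\alpha)=\varphi(k)+\epsilon+\int_k^\alpha(\tilde\lambda-\tilde\mu)(v)\,\frac{k^2}{v}\,\mathrm dv .$$
Then (6) holds everywhere for the smoothed functions. As the width shrinks, $\tilde\varphi\to\varphi+\epsilon$ uniformly. The inequalities (7) are affine in $(\lambda,\mu)$ with uniformly continuous coefficients, so averaging preserves them up to a vanishing error. For a small enough width, the smoothed functions satisfy (7) with slack at least $\epsilon/2$.

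**Step 6: proof of (a).** On $[\beta_0,k+1]^2$, define
$$\Phi(\alpha,\beta)=\tilde\varphi(\alpha)+\tilde\mu(\alpha)\,m-Bm^2 .$$
Its second derivatives in the two coordinates are $\tilde\varphi''+\tilde\mu''m+2\tilde\mu'\beta-2B\beta^2$ and $-2B\alpha^2$. Fix $B$ so large that $\Phi$ is concave in each coordinate separately.

On $\Gamma$ we have $\Phi=\tilde\varphi$, $\partial_\alpha\Phi=\tilde\lambda\beta$, and $\partial_\beta\Phi=\tilde\mu\alpha$. By the strict form of (7), the tangent line to $\Phi$ in either coordinate lies strictly above $m_+$ at both endpoints of $I$. By compactness, this remains true at every point of $\mathcal Z$ once $\eta$ is small. Since $m_+$ is convex in each coordinate, these tangent lines dominate $m_+$ on all of $I$.

Consider the process that equals $\Phi(\alpha_n,\beta_n)$ for $n<\tau$ and $m(\alpha_\tau,\beta_\tau)_+$ for $n\ge\tau$. Before $\tau$, its next value lies below the tangent line in the speaker's coordinate, whether or not the process then stops. That coordinate is a martingale, so the process is a $\mathrm Q$-supermartingale. Hence
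$$\mathrm E_{\mathrm Q}[m(\alpha_\tau,\beta_\tau)_+]\le\Phi(k,k)=\varphi(k)+\epsilon .$$
The choice of $\eta$ did not depend on the dialogue. With $\epsilon=\varepsilon/(4\gamma)$, inequality (5) proves (a). ∎

*Proof of Proposition 3.* Let the signals be independent bits, each equal to one with probability $1/4$. Let the risk be $0.6$ if both are zero, $0.3$ if they differ, and $0.8$ if both are one. Let $p^*=0.7$. Then $\pi=1/2$ and $V=1/160$.

The signals remain independent given any record. If $\xi$ and $\zeta$ are their conditional probabilities of being one, the implied risk is
$$0.4875+0.8\,(3/8-\xi)(3/8-\zeta).$$
Take a first-impression agent with tolerance $0.01$ who never overrules. Before $\tau$ the implied risk is at least $0.49$, so the product is positive. Only one coordinate moves at a time, so both stay below $3/8$.

At time $\tau$, one coordinate is still below $3/8$. Conditional on either value of the other signal, the risk is then at most $0.6$. Hence $\widehat Y_\tau\le0.6<p^*$. Since $A$ is determined at $\tau$, the gain in (2) is at most zero. ∎

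### A.4 Confidence reports

*Proof of Proposition 4.*

**The guarantee.** Each party's confidence is independent of $Y$. By conditional independence, it is independent of $Y$ and the other party's information jointly. So neither the report $C_h$ nor the withholding of advice moves the implied risk. A recommendation leans only toward the recommended action. The suggested strategy therefore has $\Lambda(A)=0$. By (2), its gain is
$$\mathrm E[(g_m)_+\mathbf 1(C_m>C_h)]+\mathrm E[(g_h)_+\mathbf 1(C_m\le C_h)]=\mathrm E[\max\{C_m,C_h\}].$$
As in the proof of Proposition 1, every response is at least as good for the principal.

**An extremal property.** We need the following inequality, which is of the kind established by Pinelis (2009). If $S$ is any random variable with $\mathrm E[g\mid S]=0$, then for all $v\ge0$,
$$\mathrm E\big[\max\{\mathrm E[g_+\mid S],v\}\big]\le\mathrm E[\max\{C,v\}].\tag{8}$$
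To prove it, let $\mathcal E=\{\mathrm E[g_+\mid S]>v\}$ and $u=\mathrm E[g_+\mathbf 1_{\mathcal E}]=\mathrm E[g_-\mathbf 1_{\mathcal E}]$. An event with these two moments has the least probability when it collects the strongest signals on each side. Thus $\mathrm P(\mathcal E)\ge\int_{G-u}^G(1/g^++1/g^-)\,\mathrm dz$, and
$$\mathrm E\big[(\mathrm E[g_+\mid S]-v)_+\big]=u-v\,\mathrm P(\mathcal E)\le\int_0^G\Big(1-\frac v{g^+}-\frac v{g^-}\Big)_+\mathrm dz=\mathrm E[(C-v)_+].$$

**A bound for all dialogues.** Let the tolerance be zero. We claim that
$$\mathrm E[(\widehat Y_\tau-\pi)_+]\le\mathrm E[\max\{C_m,C_h\}].\tag{9}$$
We use induction on the number of remaining statements, over all balanced problems with conditionally independent signals. With no statements left, the left side is zero.

Otherwise, let $S$ be the next statement, let $g$ and $C$ belong to the speaker, and let $C'$ be the other party's confidence. Put $\psi(z)=\mathrm E[\max\{z,C'\}]$.

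If the realization of $S$ does not lean, the conditional problem is again balanced with conditionally independent signals. The joint law of $Y$ and the other party's signal is unchanged, and so is the speaker's function $g$. By induction, the continuation value is at most $\mathrm E[\psi(C^S)\mid S]$, where $C^S$ is the speaker's confidence recomputed given $S$.

Let $S'=(S,C^S)$ when $S$ does not lean, and merge all leaning realizations into one symbol $S'=*$. Then $\mathrm E[g\mid S']=0$. This holds at $*$ as well, because $\mathrm E[g]=0$. Away from $*$, we have $\mathrm E[g_+\mid S']=C^S$. At $*$, the process stops with average value
$$\mathrm E\big[(\mathrm E[g\mid S])_+\,\big|\,*\big]\le\mathrm E[g_+\mid*]\le\psi(\mathrm E[g_+\mid*]).$$
The total is at most $\mathrm E[\psi(\mathrm E[g_+\mid S'])]$, which is at most $\mathrm E[\psi(C)]$ by (8). This proves (9).

**Overruling.** Let $A'$ be the reference action if $\tau\le T$, and let $A'=A$ otherwise. By (2) and (9), the gain from $A'$ is at most $\mathrm E[\max\{C_m,C_h\}]$.

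On the event $\mathcal O$ that the agent overrules a safe reference, her posterior risk is at most $1/(1+\Delta)$. Hence $\mathrm E[p\mathbf 1_{\mathcal O}]\le1/(1+\Delta)$, and for every $\epsilon>0$,
$$\mathrm P(\mathcal O)\le\mathrm P(p\le\epsilon)+\frac1{\epsilon(1+\Delta)} .$$
The same bound, with $1-p$ in place of $p$, holds for a risky reference. So $\mathrm P(A\ne A')\to0$ as $\Delta\to\infty$, uniformly over dialogues and responses. Since losses are bounded, the result follows. ∎

*Proof of Remark 2.* Let $U_m,U_h$ be the log-likelihood ratios of the two signals. We may assume that both signals are informative, since otherwise the informed party simply calls its best action. The first-best action is safe when $U_m+U_h>u^*$, where $u^*=\operatorname{logit}p^*-\operatorname{logit}\pi\ge0$.

The agent states $v=|U_h|$, which is independent of $(Y,X_m)$. If $|U_m-u^*|>v$, the algorithm knows the first-best action and calls it. Otherwise it withholds advice, and the sign of $U_h$ determines the first-best action.

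It remains to check that withholding is neutral. Under the bad and good outcomes, $U_m$ has densities $\exp(\pm u/2)f(u)$, where $f$ is even and decreasing in $|u|$. Since $u^*\ge0$,
$$\int_{u^*-v}^{u^*+v}\sinh(u/2)f(u)\,\mathrm du\ge0,\qquad\int_{-v}^{v}\sinh(z/2)f(u^*+z)\,\mathrm dz\le0 .$$
The first inequality says that the log-likelihood ratio of withholding is at least zero. The second says that it is at most $u^*$. The implied risk therefore lies in $[\pi,p^*]$. So the suggested strategy attains $L^*$ with $\Lambda(A)=0$, and every response attains $L^*$ as well. ∎
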